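# From variational Bayes to the posterior in exponential time: the MAdaSub algorithm under Dobrushin's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Metropolized Adaptive Subspace (MAdaSub) algorithm is an adaptive independence sampler for Bayesian variable selection. For a fixed number $p$ of covariates, its proposal probabilities converge to the posterior inclusion probabilities. We determine what it computes before this limit is reached. We assume bounded conditional log-odds of inclusion, Dobrushin's condition, and standard tuning with initial proposal probabilities bounded away from zero and one. For $p^{1/3}\log^2p\le\log t\le p^2$, the estimates after $t$ iterations are then close, in mean square over the covariates, to the marginals of the best approximation to the posterior with total correlation at most $\log t$. While $\log t=o(p)$, these are asymptotically the mean-field variational Bayes probabilities. For an explicit regression problem this gives matching bounds: the estimates settle at the correct values only after $\exp\{(0.0617\ldots+o(1))p\}$ iterations, even if the algorithm is initialized at those values. The Gibbs sampler mixes on the same problem in $O(p\log p)$ steps.

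## 1 Introduction

Posterior inclusion probabilities are among the main outputs of Bayesian variable selection. With $2^p$ candidate models, they are usually computed by Markov chain Monte Carlo (MCMC), which is asymptotically exact, or by variational Bayes, which is faster but biased. Polynomial mixing times are known for local MCMC algorithms under suitable conditions (Yang et al., 2016; Zhou et al., 2022). Much less is known for algorithms which learn a global proposal from their own output.

The MAdaSub algorithm of Staerk, Kateri and Ntzoufras (2024) is of this kind. It proposes the covariates independently, with probabilities given by their past inclusion frequencies. Its authors prove that it is ergodic and that these probabilities converge to the posterior inclusion probabilities, and they leave its speed as an open problem. They also contrast it with variational Bayes: the proposal has mean-field form, but the Metropolis step removes the approximation error in the limit.

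A sampler with a *fixed* independence proposal $q$ typically needs about $\exp\{\mathrm{KL}(\pi\|q)\}$ iterations to integrate all bounded functions under a target $\pi$ (Brown, 2026; see Chatterjee and Diaconis, 2018, for importance sampling). This does not settle the question for MAdaSub. Only $p$ marginal probabilities are wanted, and the adaptation feeds the estimates back into the proposal, which might correct them much earlier.

In this work we identify the trajectory of the estimates for weakly dependent posteriors whose conditional inclusion probabilities are bounded away from zero and one. After an initial phase, the algorithm behaves as if it could represent $\log t$ nats of dependence between the covariates. It first finds the mean-field approximation and then moves towards the posterior along a deterministic path. The result concerns the unmodified serial algorithm and holds simultaneously for all iterations up to $\exp(p^2)$. It shows that the convergence theorem for MAdaSub cannot be strengthened to a subexponential bound on this class, and it gives the exact exponent in an example.

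Section 2 describes the setting. The main theorem is stated in Section 3 and compared with earlier work. Section 4 gives the lower bound for linear regression, and Section 5 concludes. All proofs are in the Appendix.

## 2 The setting

We identify models with vectors $x\in\{0,1\}^p$, where $p\ge2$, and write $\pi$ for the posterior model distribution. The mean vector of a distribution $\mu$ is denoted by $m(\mu)$, so that $m(\pi)$ contains the posterior inclusion probabilities. Let $q_r$ be the product of Bernoulli distributions with mean $r$, and let $w_r=\pi/q_r$. The norm $\|\cdot\|$ is Euclidean.

MAdaSub starts from a vector $r^{(0)}$ and a model $S^{(0)}\sim q_{r^{(0)}}$. In iteration $t$ it truncates the entries of $r^{(t-1)}$ to $[\epsilon,1-\epsilon]$, obtaining $\tilde r$, and draws $y\sim q_{\tilde r}$. It sets $S^{(t)}=y$ with probability $\min\{1,w_{\tilde r}(y)/w_{\tilde r}(S^{(t-1)})\}$, and $S^{(t)}=S^{(t-1)}$ otherwise. The inclusion frequencies and the new proposal probabilities are
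$$f^{(t)}=\frac1t\sum_{i=1}^tS^{(i)},\qquad r^{(t)}=\frac{Lr^{(0)}+tf^{(t)}}{L+t}.$$
We measure time by $u_t=\log(L+t)$.

Let $x^{j,0}$ and $x^{j,1}$ be $x$ with coordinate $j$ set to 0 and to 1. Define
$$h_j(x)=\log\frac{\pi(x^{j,1})}{\pi(x^{j,0})},\qquad J_{jk}=J_{kj}=\max_x|h_j(x^{k,1})-h_j(x^{k,0})|.$$
Fix $b>0$ and $\kappa\in(0,1)$. Put $\rho=e^{-b}/20$ and $R_i=[i\rho,1-i\rho]^p$ for $i=1,2,3$. We impose one condition on the posterior and one on the tuning.

**(A)** $\pi$ is positive, $|h_j(x)|\le b$ for all $j$ and $x$, and $\sum_{k\ne j}J_{jk}\le4\kappa$ for all $j$.

**(T)** $p/2\le L\le p^2$, $\ 0\le\epsilon\le\rho$, and $r^{(0)}\in R_3$.

**Remark 2.1.** The last part of (A) is a standard form of the condition of Dobrushin (1968). It implies that the random-scan Gibbs sampler mixes in $O(p\log p)$ steps. Interactions of any order are allowed. For large $p$, condition (T) contains the choices $L\in[p/2,2p]$ and $\epsilon=1/p$ recommended by Staerk et al. (2024). It allows the ideal initialization $r^{(0)}=m(\pi)$. After enlarging $b$, it also allows initialization at any fixed prior inclusion probability.

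## 3 The path of the MAdaSub algorithm

### 3.1 Main result

The total correlation of a distribution $\mu$ is
$$\mathrm{TC}(\mu)=\mathrm{KL}(\mu\|q_{m(\mu)})=\min_r\mathrm{KL}(\mu\|q_r).$$
For a budget $B\ge0$ define
$$\pi_B=\arg\min\{\mathrm{KL}(\mu\|\pi):\mathrm{TC}(\mu)\le B\},\qquad m^*_B=m(\pi_B).\tag{1}$$
Under (A) the minimizer is unique (Lemma A.2). The vector $m_0^*$ contains the inclusion probabilities of the mean-field variational approximation to $\pi$. For $B\ge\mathrm{TC}(\pi)$ we have $m_B^*=m(\pi)$.

**Theorem 1.** *Assume (A) and (T). There is a constant $C=C(b,\kappa)$ such that, with probability at least $1-C/p$, for all $1\le t\le\exp(p^2)$,*
$$\|f^{(t)}-m^*_{u_t}\|^2+\|r^{(t)}-m^*_{u_t}\|^2\le C\Big(1+\frac p{u_t}\Big)^{3/2}\log^2p.\tag{2}$$

The right-hand side is $o(p)$ once $u_t\ge p^{1/3}\log^2p$. When $u_t$ is of order $p$, the root mean square error per covariate is $O(p^{-1/2}\log p)$.

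**Corollary 2.** *On the event of Theorem 1, the following hold.*

*(a) If $u_t\le p$, then*
$$\frac1p\|f^{(t)}-m_0^*\|^2\le C\Big(\frac{\sqrt p\,\log^2p}{u_t^{3/2}}+\sqrt{\frac{u_t}p}\Big).$$

*(b) If $u_t\ge\mathrm{TC}(\pi)$ and $t\le\exp(p^2)$, then (2) holds with $m(\pi)$ in place of $m^*_{u_t}$.*

The mechanism is as follows. In $t$ draws from $q_r$ one meets typical models of those distributions $\mu$ with $\mathrm{KL}(\mu\|q_r)\le\log t$. Among these, the Metropolis step selects the distribution closest to $\pi$. The adaptation then moves $r$ towards its mean. Together the two steps perform an alternating minimization for (1).

There are two main difficulties in the proof. The chain never reaches equilibrium for its current proposal, and it leaves its best models only because the adaptation lowers their weights. Moreover, each of the $p$ proposal probabilities has to be kept away from zero and one for exponentially many iterations, without help from the truncation.

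### 3.2 Comparison to related results

The family (1) is the regularization path of the $\Xi$-variational inference of Wu and Blei (2026), who propose it as an approximation method. Its members are geometric averages of the target and a product distribution, as in the $\alpha$-divergence fixed points of Minka (2005). The contribution of Theorem 1 is that an exact adaptive MCMC algorithm follows this path, with the budget set by the logarithm of its running time.

Geffner and Domke (2021) observe empirically that methods based on self-normalized importance weights are biased towards ordinary variational solutions in high dimensions. Daudel et al. (2023) prove a related collapse of importance-weighted variational bounds. The description of the best of many independent draws by an exponential tilt goes back at least to the random energy model (Derrida, 1981).

The closest result on independence samplers is the logarithmic cutoff of Brown (2026). It concerns a fixed proposal and the worst bounded test function. Theorem 1 allows continuing adaptation, treats the inclusion probabilities themselves, and identifies their bias before the cutoff. Earlier lower bounds for adaptive MCMC exploit multimodality (Schmidler and Woodard, 2011) or tail behaviour (Brown and Rosenthal, 2024). Neither obstacle is present under (A).

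## 4 A sharp lower bound in linear regression

Consider the normal linear model with the conjugate prior used by Staerk et al. (2024). The intercept has a flat prior, $\sigma^2$ has Jeffreys prior, and the included coefficients are independent $N(0,\sigma^2)$. Covariates are included independently with a fixed probability $\omega$. We take $n=p^2$ observations and $p/2$ mutually orthogonal pairs of covariates, with correlation $0.9$ within each pair.

Let $\mu_\circ(x_1,x_2)\propto e^{-3x_1x_2}$ on $\{0,1\}^2$. Its marginal probabilities equal $\bar\pi=(1+e^{-3})/(3+e^{-3})=0.344\ldots$. Put $\beta_c=\mathrm{TC}(\mu_\circ)/2=0.0617\ldots$.

**Theorem 3.** *For all large even $p$ there are data sets of this form with the properties below. Their posteriors satisfy (A) with $\kappa=4/5$ and a fixed $b$ for which $(\omega,\dots,\omega)\in R_3$. For every tuning satisfying (T), the statements on $f^{(t)}$ hold with probability at least $1-C/p$.*

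*(a) For the first sequence of data sets, $\|m(\pi)-\bar\pi\mathbf 1\|\le C$ and $\mathrm{TC}(\pi)=\beta_cp+O(\sqrt p)$. There is a continuous function $\varphi$ with*
$$\varphi(0)=0.293\ldots,\qquad\varphi<\bar\pi\ \text{ on }[0,\beta_c),\qquad\varphi=\bar\pi\ \text{ on }[\beta_c,\infty),$$
*such that (2) holds with $\varphi(u_t/p)\mathbf 1$ in place of $m^*_{u_t}$. Consequently, for every $\delta>0$ there is $c_\delta>0$ such that, for large $p$,*
$$\frac1p\|f^{(t)}-m(\pi)\|^2\ \begin{cases}\ge c_\delta&\text{if }p^{1/3}\log^2p\le u_t\le(\beta_c-\delta)p,\\[1mm] \le Cp^{-1}\log^2p&\text{if }\beta_cp\le u_t\le p^2.\end{cases}$$

*(b) For the second sequence there is $c>0$ such that, whenever $p^{1/3}\log^2p\le u_t\le cp$, at least $0.49p$ covariates belong to the median probability model but have $f_j^{(t)}<1/2$.*

The theorem includes the case $r^{(0)}=m(\pi)$. The algorithm then abandons the correct values and takes exponential time to recover them.

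## 5 Discussion

Under (A) and (T), the exactness of MAdaSub may take effect only when $\log t$ reaches the total correlation of the posterior. Better initial values, such as the Rao-Blackwellized ones suggested by Staerk et al. (2024), cannot prevent this in Theorem 3.

The results also bear on convergence checks. By Theorem 1, independent runs with different admissible initializations agree in mean square long before they are correct. Closeness of $f^{(t)}$ and $r^{(t)}$ does not help either, since their entries always differ by at most $L/(L+t)$. We make no claim that the acceptance rate would fail to reveal the problem.

The results are asymptotic, and the constants have not been optimized. They control an average over the covariates and concern the serial algorithm. Condition (A) excludes sparse regimes in which most inclusion probabilities tend to zero. An extension to such regimes remains open.

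## A Properties of the variational path

Condition (A) is assumed throughout the Appendix. Positive constants $c,C$ depend only on $b$ and $\kappa$ and may change from line to line.

We begin with standard consequences of Dobrushin's condition. Part (a) below is a spectral independence bound in the sense of Anari et al. (2020). Its precise constant matters here, so we include the argument.

**Lemma A.1.** *Let $\nu(x)\propto\pi(x)^\alpha e^{\langle\theta,x\rangle}$ with $\alpha\in[0,1]$ and $\theta\in\mathbb R^p$. Put $m=m(\nu)$ and $D_m=\mathrm{diag}(m_j(1-m_j))$.*

*(a) $\mathrm{Cov}_\nu\preceq D_m/(1-\alpha\kappa)$.*

*(b) $\nu(|\langle v,x-m\rangle|>s\|v\|)\le2e^{-cs^2}$ for all $v$ and $s>0$, and $\|m(\mu)-m\|^2\le C\,\mathrm{KL}(\mu\|\nu)$ for all $\mu$.*

*(c) $\mathrm{Var}_\nu\,g\le C\sum_j\mathbb E_\nu(g(x^{j,1})-g(x^{j,0}))^2$ for all $g$.*

*Proof.* (a) Flipping $x_l$ changes the conditional probability of $x_k=1$ by at most $\alpha J_{kl}/4$. Couple the Gibbs samplers for $\nu(\cdot\,|\,x_j=1)$ and $\nu(\cdot\,|\,x_j=0)$ by updating the same coordinate with an optimal coupling. Under a stationary law of the coupled chain, the disagreement probabilities satisfy $d_j=1$ and $d_k\le\sum_l\alpha J_{kl}d_l/4$ for $k\neq j$. Hence $\sum_kd_k\le1/(1-\alpha\kappa)$. The $(j,k)$ entry of $D_m^{-1}\mathrm{Cov}_\nu$ has modulus at most $d_k$. The same bound therefore holds for the eigenvalues of this matrix.

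(b) Since (a) holds for all $\theta$, we have $\log\mathbb E_\nu e^{\langle v,x-m\rangle}\le C\|v\|^2$. The first claim is Chernoff's bound. The second follows by optimizing over $v$ in the entropy inequality $\langle v,m(\mu)-m\rangle\le\mathrm{KL}(\mu\|\nu)+C\|v\|^2$.

(c) The same coupling of the Gibbs sampler for $\nu$ contracts the expected Hamming distance by the factor $1-(1-\kappa)/p$. Such a contraction implies a spectral gap of at least $(1-\kappa)/p$ (Levin and Peres, 2017, Theorem 13.1), which gives (c). ∎

For $\alpha\in(0,1]$ we always write $\lambda=(1-\alpha)/\alpha$. Put $G_B^*=\mathrm{KL}(\pi_B\|\pi)$ and
$$\Phi_\alpha(m)=\min\{\mathrm{KL}(\mu\|\pi)+\lambda\,\mathrm{TC}(\mu):m(\mu)=m\}.$$

**Lemma A.2.** *Each $\Phi_\alpha$ is $4(1-\kappa)$-strongly convex. The minimizer in (1) is unique, and every $\mu$ with $\mathrm{TC}(\mu)\le B$ satisfies*
$$\|m(\mu)-m_B^*\|^2\le C\,(\mathrm{KL}(\mu\|\pi)-G_B^*).\tag{3}$$

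*Proof.* Let $F_\alpha(m)=\min\{\sum_x\mu\log(\mu/\pi^\alpha):m(\mu)=m\}$. This is the Legendre transform of $\theta\mapsto\log\sum_x\pi(x)^\alpha e^{\langle\theta,x\rangle}$, and it is continuous on $[0,1]^p$. For interior $m$, the minimum is attained at the distribution $\nu$ of Lemma A.1 with mean $m$. There $\nabla F_\alpha=\theta$ and $\nabla^2F_\alpha=\mathrm{Cov}_\nu^{-1}$.

Since $\mathrm{TC}(\mu)=\sum_x\mu\log\mu-F_0(m(\mu))$, we have $\Phi_\alpha=(F_\alpha-(1-\alpha)F_0)/\alpha$. By Lemma A.1(a),
$$\nabla^2\Phi_\alpha\succeq\frac{(1-\alpha\kappa)-(1-\alpha)}\alpha D_m^{-1}\succeq4(1-\kappa)I.$$
On the set $\{m(\mu)=m\}$ the total correlation is convex. The minimax theorem thus gives
$$\min\{\mathrm{KL}(\mu\|\pi):m(\mu)=m,\ \mathrm{TC}(\mu)\le B\}=\sup_{0<\alpha\le1}(\Phi_\alpha(m)-\lambda B).$$
The right-hand side is again $4(1-\kappa)$-strongly convex. This proves (3) and the uniqueness of $m_B^*$. Given its mean, $\pi_B$ is unique by strict convexity of $\mathrm{KL}(\cdot\|\pi)$. ∎

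We next describe the distribution which the sampler can reach from a given proposal.

**Notation A.1.** For $r\in R_1$ let $\Lambda(\alpha)=\log\sum_x\pi^\alpha q_r^{1-\alpha}$ and $\nu_\alpha=\pi^\alpha q_r^{1-\alpha}e^{-\Lambda(\alpha)}$. For $B>0$ define
$$\ell(B,r)=\min_{0<\alpha\le1}\frac{\Lambda(\alpha)+B}\alpha,\qquad G(B,r)=B-\ell(B,r),\qquad W=e^{\ell(B,r)}.$$
The derivative of the quotient is $(\mathrm{KL}(\nu_\alpha\|q_r)-B)/\alpha^2$. Here $\mathrm{KL}(\nu_\alpha\|q_r)=\int_0^\alpha s\Lambda''(s)\,ds$ is either identically zero or strictly increasing. Thus the minimizer $\alpha=\alpha(B,r)$ is unique. The distribution $\nu=\nu_\alpha$ satisfies $\mathrm{KL}(\nu\|q_r)\le B$, with equality if $\alpha<1$. We write $m=m(B,r)$ for the mean of $\nu$ and put $v_j=(m_j-r_j)/(r_j(1-r_j))$.

**Lemma A.3.** *Let $r,r'\in R_1$ and $B,B'>0$. Primes refer to $(B',r')$.*

*(a) With $\gamma(B)=\min\{1,\sqrt{B/p}\}$, we have $\alpha\ge c\gamma(B)$. Moreover $m\in R_1$, and $\nu$ minimizes $\mathrm{KL}(\mu\|\pi)$ subject to $\mathrm{KL}(\mu\|q_r)\le B$, with minimum $G\ge G_B^*$.*

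*(b) $G$ is continuously differentiable, with $\partial_BG=-\lambda$ and $\nabla_rG=-\lambda v$.*

*(c) $G-G_B^*\le C\lambda\|m-r\|^2/\alpha$.*

*(d) With $\delta=\operatorname{logit}r'-\operatorname{logit}r$,*
$$G'-G+\mathrm{KL}(\nu\|\nu')/\alpha'\le\lambda'\big(B-B'-\langle\delta,m-r\rangle+\|\delta\|^2/8\big),\tag{4}$$
$$\|m-m'\|^2\le C\big(|B-B'|+\|r-r'\|\,\|m-r\|+\|r-r'\|^2\big).\tag{5}$$

*(e) For $0\le B_1\le B_2$ we have $0\le G^*_{B_1}-G^*_{B_2}\le C\int_{B_1}^{B_2}du/\gamma(u)$.*

*Proof.* (a) Flipping one coordinate changes $\log w_r$ by at most $C$. Lemma A.1(c) gives $\Lambda''\le Cp$, so $B\le Cp\alpha^2$ whenever $\alpha<1$. The conditional log-odds of $\nu$ are $\alpha h_j+(1-\alpha)\operatorname{logit}r_j$. Its conditional probabilities, and hence its marginals, therefore lie in $[\rho,1-\rho]$. Expanding the logarithms shows that, for every $\mu$,
$$\mathrm{KL}(\mu\|\pi)+\lambda(\mathrm{KL}(\mu\|q_r)-B)=G+\mathrm{KL}(\mu\|\nu)/\alpha.\tag{6}$$
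This gives the minimizing property. Finally, $G\ge G_B^*$ because $\mathrm{TC}(\nu)\le B$.

(b) This is the envelope theorem, since the minimizer $\alpha$ is unique and locally bounded away from zero.

(c) We have $G=\Phi_\alpha(m)+\lambda\mathrm{KL}(q_m\|q_r)-\lambda B$ and $G_B^*\ge\min\Phi_\alpha-\lambda B$. Also $\nabla\Phi_\alpha(m)=\lambda(\operatorname{logit}r-\operatorname{logit}m)$. Strong convexity gives $G-G_B^*\le C(\lambda^2+\lambda)\|m-r\|^2$, and $\lambda+1=1/\alpha$.

(d) Apply (6) at $(B',r')$ with $\mu=\nu$, and use
$$\mathrm{KL}(\nu\|q_{r'})=\mathrm{KL}(\nu\|q_r)-\langle\delta,m-r\rangle+\mathrm{KL}(q_r\|q_{r'}).$$
The last term is at most $\|\delta\|^2/8$, which gives (4). Now add (4) to the inequality with the two points exchanged, apply Lemma A.1(b), and divide by $1/\alpha+1/\alpha'$. This yields
$$c\|m-m'\|^2\le|B-B'|+\|\delta\|\max\{\|m-r\|,\|m'-r'\|\}+\|\delta\|^2.$$
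Then (5) follows from $\|\delta\|\le C\|r-r'\|$, the triangle inequality and Young's inequality.

(e) At a minimizer $r$ of $G(B,\cdot)$ over $R_1$, the derivative in the feasible direction $m-r$ is nonnegative. By (b), this forces $\lambda\|m-r\|^2=0$. By (c), $G_B^*=\min_{R_1}G(B,\cdot)$. For $B_1>0$ the claim now follows from (a) and (b). It extends to $B_1=0$ because all limit points of $\pi_B$ as $B\downarrow0$ are product distributions. ∎

## B Independence samplers with an almost constant proposal

For $V>0$ put $\Pi_r(V)=\pi(w_r\le V)$ and
$$a_r(V)=\sum_z\min\{q_r(z),\pi(z)/V\}=q_r(w_r>V)+\Pi_r(V)/V.$$
With proposal $q_r$, the acceptance probability at the model $x$ is $a_r(w_r(x))$. In Notation A.1 we have the identity
$$q_r=e^{-B}(W/w_r)^\alpha\,\nu.\tag{7}$$

**Lemma B.1.** *For $r\in R_1$ and $B\ge1$, we have $a_r(W)\ge\Pi_r(W)/W\ge ce^{-B}/p$.*

*Proof.* Since $W\le e^B$, the claim is clear if $\Pi_r(W)\ge1/2$. Otherwise, note that $q_r(w_r\le W)\ge1-e^{-B}>1/2$ by (7). By continuity, there is $s\in(0,1)$ with $\nu_s(w_r\le W)=1/2$.

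Let $\partial$ be the set of models with $w_r\le W$ which have a Hamming neighbour with $w_r>W$. The conditional probabilities of $\nu_s$ are at least $\rho$. Lemma A.1(c), applied to $1\{w_r\le W\}$, therefore gives $\nu_s(\partial)\ge c/p$. On $\partial$ we have $w_r\ge cW$, and so
$$\pi=e^{\Lambda(s)}w_r^{1-s}\nu_s\ge cWe^{\Lambda(s)-s\ell}\nu_s\ge cWe^{-B}\nu_s.$$
Summing over $\partial$ completes the proof. ∎

The next lemma bounds the time spent at models of low weight. For a fixed proposal, Brown (2026) also compares the chain with the target conditioned on a level set of the weight. To allow a changing proposal, we solve the Poisson equation using the spectral structure found by Liu (1996).

**Lemma B.2.** *Let $r\in R_1$ and $B\ge1$. Let $X_0,\dots,X_\Delta$ be generated by independence Metropolis-Hastings steps for $\pi$. The proposals $q'$ may depend on the past, but satisfy $|q'/q_r-1|\le\vartheta\le1/2$. For every $X_0$ and every set $\mathcal A\subseteq\{w_r\le W\}$,*
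$$\mathbb E\,\frac1\Delta\sum_{i=1}^\Delta1_{\mathcal A}(X_i)\le Cp\,\big(\nu(\mathcal A)+\vartheta+e^B/\Delta\big).$$

*Proof.* We omit the index $r$. Let $P$ be the kernel with proposal $q$, so that $P(x,y)=\pi(y)/\max\{w(x),w(y)\}$ for $y\ne x$. Let $A_V$ be the operator which replaces the values of a function on $\{w\le V\}$ by their $\pi$-average and leaves the other values unchanged. Since $|a'(V)|=\Pi(V)/V^2$ almost everywhere,
$$I-P=\int_0^\infty(I-A_V)|a'(V)|\,dV.$$

Put $g=1_{\mathcal A}-1\{w\le W\}\,\pi(\mathcal A)/\Pi(W)$. Then $|g|\le1$ and $A_Vg=0$ for $V\ge W$. Define
$$\psi=g+\int_0^WA_Vg\,\frac{|a'(V)|}{a(V)^2}\,dV.$$
From $A_UA_V=A_{\max(U,V)}$ we obtain
$$(I-P)A_Vg=a(V)A_Vg-\int_V^\infty A_Ug\,|a'(U)|\,dU.$$
This includes $V=0$, where $A_0=I$ and $a(0)=1$. Fubini's theorem now gives $(I-P)\psi=g$.

Clearly $|\psi|\le1/a(W)$. Since $A_Vg(x)=A_Vg(y)$ for $V\ge\max\{w(x),w(y)\}$, we also have $|\psi(x)-\psi(y)|\le2/a(\max\{w(x),w(y)\})$. Therefore
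$$\sum_yP(x,y)|\psi(y)-\psi(x)|\le2+2\,\mathbb E_q[1/a(w)]\le Cp.$$
The last step uses $a(w)\ge\rho^p$ and $q(a(w)\le s)\le s$, which follows from $q(w\ge V)\le a(V)$.

The off-diagonal entries of the actual kernels lie within a factor $1\pm\vartheta$ of those of $P$. Hence $\mathbb Eg(X_i)\le\mathbb E[\psi(X_i)-\psi(X_{i+1})]+C\vartheta p$. Summing over $i$ bounds the required mean by
$$\frac{\pi(\mathcal A)}{\Pi(W)}+C\vartheta p+\frac3{\Delta\,a(W)}.$$
By (7), $\pi(\mathcal A)\le We^{-B}\nu(\mathcal A)$. Lemma B.1 completes the proof. ∎

## C Sojourns of the MAdaSub algorithm

From now on (T) holds and $T=\lfloor\exp(p^2)\rfloor$. We may assume that $p$ is large, since the other cases of Theorem 1 are covered by enlarging $C$.

**Notation C.1.** (a) Let $t_0$ be the first $t$ with $u_t\ge p^{1/4}$, and put $u_*=u_{t_0}$. Define
$$\eta(u)=p^{-1/3}\quad(u<u_*),\qquad\eta(u)=\frac{\log^2p}{p\,\gamma(u)}\quad(u\ge u_*).$$

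(b) A *sojourn* starts at iteration 1 and at every later iteration at which the proposal is accepted, even if it equals the current model. For a sojourn at $y$ starting at iteration $\tau$, we call $r^{(\tau-1)}$ its base point. We put $N=L+\tau-1$, $\eta=\eta(\log N)$ and $K=\lfloor\eta N\rfloor$. After $i$ iterations of the sojourn, the proposal vector is
$$r(i)=r^{(\tau-1)}+s_i(y-r^{(\tau-1)}),\qquad s_i=\frac i{N+i}.$$
Let $D$ be the duration of the sojourn, which we call *long* if $D>K$. If the base point is in $R_2$, then $r(i)\in R_1$ for $i\le K$, so no truncation occurs. For these $i$,
$$\mathbb P(D>i)=\prod_{l\le i}(1-\chi_l),\qquad\chi_l=a_{r(l)}(w_{r(l)}(y)).$$

(c) *Window* $k\ge0$ consists of the iterations $t_k+1,\dots,t_{k+1}$, where $t_{k+1}-t_k=\Delta_k=\lfloor(L+t_k)p^{-6}\rfloor$. At most $Cp^8$ windows have $t_k<T$. We consider those for which $r_k:=r^{(t_k)}\in R_1$. Put $B_k=u_{t_k}-11\log p$, so that $\Delta_ke^{-B_k}\asymp p^5$. The objects of Notation A.1 at $(B_k,r_k)$ carry the index $k$, and $w_k=w_{r_k}$.

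(d) Let $\zeta_k$ be any vector determined by the first $t_k$ iterations. It will be chosen in Section D. In window $k$, a model $y$ is *high* if $w_k(y)>W_k/2$. It is *typical* if
$$|\langle\zeta_k,y-m_k\rangle|\le\|\zeta_k\|\log p\quad\text{and}\quad|\langle v_k,y-m_k\rangle|\le\|v_k\|\log p.$$

**Lemma C.1.** *With probability at least $1-C/p$, the following hold up to iteration $T$.*

*(a) Every high proposal is typical. Every sojourn which starts in window $k$ at a model that is not high lasts at most $\Delta_k$ iterations.*

*(b) Consider the iterations $t$ at which $S^{(t)}$ is not typical and satisfies $w_k(S^{(t)})\le W_k$ in the current window $k$. The sum of $u_t-u_{t-1}$ over these iterations is at most $1/p$.*

*(c) No sojourn with base point in $R_2$ is long.*

*Proof.* Throughout windows $k$ and $k+1$, the proposal is $(1+O(p^{-5}))q_{r_k}$. By Lemma A.1(b), the models which are not typical have $\nu_k$-probability at most $4e^{-c\log^2p}$.

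(a) By (7), the expected number of high proposals which are not typical is at most $Cp^{13}e^{-c\log^2p}$. Likewise, except with probability $Cp^{13-20}$, all proposals in every window $k$ satisfy
$$\log w_k(y)\le\ell_k+20\log p/\alpha_k.\tag{8}$$
At a model which is not high, Lemma B.1 bounds the acceptance probability below by $ce^{-B_k}/p$ for the next $\Delta_k$ steps. The sojourn survives these steps with probability at most $e^{-cp^4}$. A union bound over the $T$ starting times proves (a).

(b) By Lemma B.2, the expected fraction of such iterations in a window is at most $Cp^{-4}$. In window $k$ we have $u_t-u_{t-1}\le p^{-6}/\Delta_k$. The sum therefore has expectation at most $Cp^{-2}$, and Markov's inequality applies.

(c) Let $K/2\le i\le K$, and write $s=s_i\in[\eta/3,\eta]$ and $r'=r(i)$.

First suppose that the sojourn starts in window $k$. Since $\Delta_k\le K/2$, part (a) leaves only models $y$ which are high, typical and satisfy (8). We omit the index $k$. Then $\|r'-r-s(y-r)\|_\infty\le p^{-6}\le\eta^2$. Every coordinate has moved towards $y$, so
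$$\log w_{r'}(y)\le\log w_r(y)-c\eta p.\tag{9}$$
The change in the logits is $\delta_j=s(y_j-r_j)/(r_j(1-r_j))+O(\eta^2)$. Using $\langle v,m-r\rangle\ge0$ and typicality,
$$-\langle\delta,m-r\rangle\le-s\langle v,y-m\rangle+C\eta^2p\le C\eta\sqrt p\log p+C\eta^2p.$$
Apply (4) with $B'=B$, and note that $\gamma=\gamma(B)\ge cp^{-3/8}$. We obtain
$$\ell(B,r)-\ell(B,r')\le\frac C\gamma\big(\eta\sqrt p\log p+\eta^2p\big)=o(\eta p).$$
The last term of (8) is also $o(\eta p)$. Thus (9) gives $\log w_{r'}(y)\le\ell(B,r')$, and Lemma B.1 gives $\chi_i\ge ce^{-B}/p$. The sojourn is long with probability at most $e^{-cp^4}$, and we again take a union bound.

It remains to treat the at most $2\exp(p^{1/4})$ sojourns starting at $\tau\le t_0$. Here $y$ is a draw from $q_r$, where $r$ is the base point. (For $\tau=1$ it is one of two such draws.) Let $\Psi(r)=\mathrm{KL}(q_r\|\pi)=-\mathbb E_{q_r}\log w_r$. By (A), the partial derivatives of $\Psi$ and the operator norm of its Hessian are bounded on $R_1$. By the bounded differences inequality, each draw satisfies
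$$\log w_r(y)+\Psi(r)\le p^{9/14},\qquad\langle\nabla\Psi(r),y-r\rangle\le p^{9/14},$$
except with probability $2\exp(-cp^{2/7})$. Inequality (9) holds here too, now with $\eta=p^{-1/3}$. Hence
$$\log w_{r'}(y)+\Psi(r')\le2p^{9/14}+Cp^{1/3}-cp^{2/3}\le-cp^{2/3}/2.$$
By Chebyshev's inequality, a draw from $q_{r'}$ has larger weight than $y$ with probability at least $1/2$. So $\chi_i\ge1/2$ for at least $cp^{2/3}$ values of $i$. Since $2/7>1/4$, a union bound completes the proof. ∎

We now show that the proposal probabilities stay away from the boundary. The idea is to compare the sojourns at two models which differ in a single covariate.

**Lemma C.2.** *With probability at least $1-C/p$, every sojourn starting by iteration $T$ has its base point in $R_2$ and is not long.*

*Proof.* Fix $j$. In Steps 1–3 we consider a base point $r\in R_2$ with $r_j\le3\rho$. We compare the sojourn at $y$, where $y_j=0$, with the sojourn at $y'=y^{j,1}$. Primes refer to the latter.

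*Step 1: monotonicity.* For $i\le K$, the vectors $r(i)$ and $r'(i)$ differ only in that $r_j'(i)=r_j(i)+s_i$. Put $V=w_{r(i)}(y)$. Then
$$w_{r'(i)}(y')\ge Ve^{-b}\frac{1-3\rho}{4\rho}\ge4V.$$
We claim that
$$\chi_i'\le a_{r'(i)}(4V)\le a_{r(i)}(2V)\le\chi_i-\frac{\Pi_{r(i)}(V)}{2V}.\tag{10}$$
The outer inequalities follow from the definition of $a_r$. For the middle one, write $q=q_{r(i)}$ and group the terms $\min\{q(z),\pi(z)/(2V)\}$ into pairs $z^0,z^1$ which differ in coordinate $j$. Passing to $a_{r'(i)}(4V)$ halves the second arguments. It also moves proposal mass at most $\eta q(z^1)/\rho$ from $z^0$ to $z^1$. There are three cases.

- If the minimum at $z^1$ is its second argument, neither term increases.
- If both minima are their first arguments, their sum is already as large as possible.
- Otherwise, the term at $z^0$ falls by at least $\pi(z^0)/(4V)\ge e^{-b}q(z^1)/2$. This exceeds the increase at $z^1$.

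This proves (10). In particular, the sojourns can be coupled so that $D\le D'$ whenever $D'\le K$.

*Step 2: a strict gain.* Suppose that $\log N>p^{0.9}$, so that $p\eta\le p^{0.05}\log^2p$. Comparing the proposal probabilities term by term gives
$$\chi_l/\chi_i\le\exp(Cp|l-i|/N)\qquad(i,l\le K).\tag{11}$$
Suppose also that $\chi_i\le e^{-\sqrt p}$ for all $i\le K$.

With $q$ and $V$ as in Step 1, let $\mathcal A=\{w_{r(i)}>V\}$. Let $\partial$ be the set of models outside $\mathcal A$ with a neighbour in $\mathcal A$. For a product measure, the entropy of a nonnegative function is at most the sum of its expected one-coordinate entropies (Boucheron et al., 2013, Theorem 4.10). Applied to $1_{\mathcal A}$, this gives
$$q(\mathcal A)\log(1/q(\mathcal A))\le Cp\,q(\partial).$$
Since $w_{r(i)}\ge cV$ on $\partial$ and $q(\mathcal A)\le\chi_i\le e^{-\sqrt p}$, we get $\Pi_{r(i)}(V)/V\ge cq(\mathcal A)/\sqrt p$. As $\chi_i=q(\mathcal A)+\Pi_{r(i)}(V)/V$, inequality (10) yields
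$$\chi_i'\le(1-c/\sqrt p)\chi_i.$$

Represent $D$ as the ceiling of a continuous lifetime with hazard rate $\varkappa(z)=-\log(1-\chi_{\lceil z\rceil})$ on $(0,K]$, and do the same for $D'$. Put $\xi=p^{-0.6}$. Since $\xi p\eta=o(p^{-1/2})$, the last display and (11) give
$$(1+\xi)\,\varkappa'((1+\xi)z)\le\varkappa(z)\qquad\text{for }(1+\xi)z\le K.$$
Generate both lifetimes from the same exponential variable. Then $D'\ge D$ and $D'\ge(1+\xi)(D-1)$ whenever $D'\le K$. If in addition $D\ge p$, then $s_{D'}\ge(1+\xi/3)s_D$.

*Step 3: the contribution of a pair.* Let $M=\log^2p$. Put $\bar\eta=\eta$ if $\log N\le p^{0.9}$, and $\bar\eta=p^{-3}$ otherwise. With $s=s_{\min(D,K)}$, define
$$U=\big(e^{Mr_js-4M^2\bar\eta s}-1\big)+\frac{r_j}{1-r_j}\big(e^{-M(1-r_j)s_{D'}}1\{D'\le K\}-1\big).$$
We show that $\mathbb EU\le0$. If $D'\le K$ and $s_{D'}\ge(1+\xi')s$ with $0\le\xi'\le1/3$, a second-order expansion gives
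$$U\le-\xi'Mr_js+2M^2s^2-3M^2\bar\eta s.\tag{12}$$
If $D'>K$, then $U\le-\rho$, and (12) holds for all such $\xi'$. By Step 1 we may always take $\xi'=0$. There are again three cases.

- If $\log N\le p^{0.9}$, then $s\le\bar\eta$, so $U\le0$.
- If $\log N>p^{0.9}$ and some $\chi_i$ exceeds $e^{-\sqrt p}$, then all of them exceed $e^{-2\sqrt p}$ by (11). Thus $\mathbb Es^2\le2e^{4\sqrt p}/N^2\le\bar\eta/(N+1)\le\bar\eta\,\mathbb Es$, and $\mathbb EU\le0$.
- Otherwise Step 2 applies. If $D<p$, then $s\le\bar\eta$. If $D\ge p$, take $\xi'=\xi/3$ and use $M\eta=o(\xi)$. In both cases $U\le0$.

*Step 4: a supermartingale.* At the start of each sojourn after the first, with base point $r$, put
$$Y=\exp\Big(M(3\rho-r_j)-4M^2\sum\bar\eta s\Big).$$
The sum runs over the preceding sojourns, each with its own $\bar\eta$ and $s=s_{\min(D,K)}$. Set $Y=0$ and stop after a long sojourn. Stop also at the first base point outside $R_2$, and at the first sojourn starting after $T$. The initial value of $Y$ is at most 2.

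Each $s$ is at most the length of its sojourn in the time scale $u$. Hence $\sum s\le2p^2$, and
$$\sum\bar\eta s\le Cp^{-1/12}+C\int_0^{2p^{0.9}}\frac{\log^2p}{\sqrt{pu}}\,du+\frac2p=o(M^{-2}).$$

Condition on the past and on the starting time of the current sojourn, and let $x$ be the previous model. The new model has probabilities proportional to $Q(y)=\min\{q_r(y),\pi(y)/w_r(x)\}$.

If $r_j\le3\rho$, then $Q(y')\ge Q(y)r_j/(1-r_j)$ for every pair $y,y'$ as above. A sojourn at $y'$ can only decrease $Y$. Up to normalization, the pair therefore contributes at most $Q(y)\,\mathbb EU\le0$ to the expected relative change of $Y$.

If $r_j>3\rho$, then $Y\le1$, and $Y$ increases by at most $2Ms$.

Consequently $Y+4Mp^2-2M\sum s$ is a nonnegative supermartingale. If $r_j<2\rho$ occurs before any long sojourn, then $Y\ge e^{\rho M}/2$. By the maximal inequality, this has probability at most $CMp^2e^{-\rho M}$. Exchanging 0 and 1 gives the same bound for $r_j>1-2\rho$. A union bound over $j$, together with Lemma C.1(c), completes the proof. ∎

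## D Proof of the main result

*Proof of Theorem 1.* For $u\in(u_{t-1},u_t]$ put $S_u=S^{(t)}$. The solution of $\dot r_u=S_u-r_u$ started at $r_{u_0}=r^{(0)}$ satisfies $r_{u_t}=r^{(t)}$ exactly. For $u\ge u_*$, and as long as $r_u\in R_1$, define
$$m_u=m(u,r_u),\qquad\dot{\bar r}_u=m_u-\bar r_u,\qquad\bar r_{u_*}=r_{u_*},\qquad Z_u=r_u-\bar r_u.$$
By Lemma A.3(a), $\bar r_u\in R_1$. In Notation C.1 we choose $\zeta_k=Z_{u_{t_k}}$, or $\zeta_k=0$ if this is undefined.

We work on the events of Lemmas C.1 and C.2, so that $r_u\in R_1$ up to time $u_T$. Put $H(u)^2=p\eta(u)=\log^2p/\gamma(u)$. Both $H$ and $\gamma$ change by at most a constant factor between $u/2$ and $u$.

*Step 1: the current model is almost always typical.* We claim that for $u\ge u_*+1$, outside a set of measure at most $1/p$, the model $S_u$ is typical for some window $k$ with $0\le u-u_{t_k}\le3\eta(u)$.

Let $k'$ be the current window. If $w_{k'}(S_u)\le W_{k'}$, the claim follows from Lemma C.1(b). Otherwise, let $k$ be the window in which the current sojourn started. Since the sojourn is not long, this window exists and $u-u_{t_k}\le3\eta(u)$.

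If $S_u$ were not high in window $k$, Lemma C.1(a) would give $k'\le k+1$. By Lemma A.3(b), the ratio $w_k/W_k$ changes by a factor $1+o(1)$ between consecutive windows. This contradicts $w_{k'}(S_u)>W_{k'}$. So $S_u$ was a high proposal, and is therefore typical.

*Step 2: the noise is small.* At a time $u$ as in Step 1, both $\|r_u-r_k\|$ and $\|Z_u-\zeta_k\|$ are at most $C\eta\sqrt p$. Also $|u-B_k|\le C\log p$. By (5), $\|m_u-m_k\|\le CH$. Hence
$$\langle Z_u,S_u-m_u\rangle\le\|\zeta_k\|\log p+C\eta p+CH\|Z_u\|\le\tfrac12\|Z_u\|^2+CH^2.$$
Since $\dot Z_u=S_u-m_u-Z_u$, we obtain
$$\frac d{du}\|Z_u\|^2\le-\|Z_u\|^2+CH^2.$$
At the exceptional times the same holds with $Cp$ in place of $CH^2$. Integrating over $[u/2,u]$ gives $\|Z_u\|\le CH(u)$ for $u\ge3u_*$.

*Step 3: descent.* Let $\bar m_u,\bar\lambda,\bar v$ be the objects of Notation A.1 at $(u,\bar r_u)$, and put $d_u=\|\bar m_u-\bar r_u\|$. By (5) and Step 2,
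$$\|m_u-\bar m_u\|^2\le C(Hd_u+H^2).\tag{13}$$
The excess $e(u)=G(u,\bar r_u)-G_u^*$ is locally Lipschitz and lies in $[0,Cp]$. By Lemma A.3 and (13), for almost every $u\ge3u_*$,
$$\begin{aligned}\dot e&\le C/\gamma-\bar\lambda\langle\bar v,m_u-\bar r_u\rangle\\&\le C/\gamma+\bar\lambda\Big(-4d_u^2+Cd_u\sqrt{Hd_u+H^2}\Big)\\&\le C/\gamma-\bar\lambda d_u^2+C\bar\lambda H^2\\&\le-c\gamma e+CH^2/\gamma.\end{aligned}$$
Put $\mathcal E(u)=\gamma(u)^{-3}\log^2p$. Integrating over $[u/2,u]$ gives, for $u\ge6u_*$,
$$e(u)\le Cp\exp(-c\gamma u)+C\mathcal E(u)\le C\mathcal E(u).$$
The last step uses $p/(\gamma u)\le\gamma^{-3}$.

*Step 4: conclusion.* Fix $u\ge p^{1/3}$, and let $u'\in[u-2\log p,u]$. The distribution $\nu$ at $(u',\bar r_{u'})$ has total correlation at most $u$. By (3) and Lemma A.3(e),
$$\|\bar m_{u'}-m_u^*\|^2\le C\big(e(u')+\log p/\gamma\big)\le C\mathcal E.$$
Put $d^*(u')=\|\bar r_{u'}-m_u^*\|$. Then $d_{u'}\le d^*(u')+C\sqrt{\mathcal E}$. Since $H^2\le C\mathcal E$, inequality (13) gives
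$$\|m_{u'}-m_u^*\|\le\tfrac12d^*(u')+C\sqrt{\mathcal E}.$$
The equation for $\bar r$ now gives $\dot d^*\le-d^*/2+C\sqrt{\mathcal E}$ almost everywhere on this interval. Hence $d^*(u)\le C\sqrt{\mathcal E}$.

Together with Step 2, this proves the bound for $r^{(t)}$ when $u_t\ge p^{1/3}$. In this range $\|f^{(t)}-r^{(t)}\|\le\sqrt p\,L/(L+t)\le1$, which gives the bound for $f^{(t)}$. For $u_t<p^{1/3}$, inequality (2) is trivial because its left-hand side is at most $2p$. ∎

*Proof of Corollary 2.* Apply (3) with $\mu=\pi_0$ and use Lemma A.3(e). For $B\le p$ this gives
$$\|m_0^*-m_B^*\|^2\le C(G_0^*-G_B^*)\le C\sqrt{pB},$$
which proves (a). Part (b) holds because $\pi_B=\pi$ for $B\ge\mathrm{TC}(\pi)$. ∎

## E Proof of the lower bound

*Proof of Theorem 3.* We first construct data for any pair distribution
$$\mu(x_1,x_2)\propto\exp(a_1x_1+a_2x_2-3x_1x_2),\qquad a_1\le a_2.$$
Take centred columns of unit length, with inner products $0.9$ within pairs and $0$ between pairs. Take a centred response $\mathbf y$ with $\|\mathbf y\|^2=n-1$ and inner products $(z_1,z_2)$ with every pair. For fixed $z_1,z_2$ this is possible when $p$ is large. The posterior is
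$$\pi(S)\propto\Big(\frac\omega{1-\omega}\Big)^{|S|}\det(I+X_S^TX_S)^{-1/2}\Big(1-\frac{Q_S}{n-1}\Big)^{-(n-1)/2},$$
where $Q_S=\mathbf y^TX_S(I+X_S^TX_S)^{-1}X_S^T\mathbf y$ is a sum of bounded contributions from the pairs.

The logarithm of the last factor is $Q_S/2+g(Q_S)$. Since $n=p^2$, on the relevant range we have $g=O(1)$, $g'=O(p^{-1})$ and $g''=O(p^{-2})$. Without the term $g$, the posterior is a product over pairs. Its linear coefficients are $\operatorname{logit}\omega-\frac12\log2+z_i^2/4$, and its interaction is
$$\frac12\log\frac4{3.19}+\frac{z_1^2+z_2^2-0.9z_1z_2}{3.19}-\frac{z_1^2+z_2^2}4.$$
Set $z_2=(z_1^2+4(a_2-a_1))^{1/2}$. The interaction is positive at $z_1=0$ and tends to $-\infty$ as $z_1\to\infty$, so it equals $-3$ for some $z_1$. Then choose $\omega$ to match $a_1$.

With $\tilde\pi=\mu^{\otimes p/2}$ we now have $|\log(\pi/\tilde\pi)|\le C$. Moreover, $J_{jk}=3+O(p^{-1})$ within pairs and $J_{jk}=O(p^{-2})$ between pairs. Thus both $\pi$ and $\tilde\pi$ satisfy (A) with $\kappa=4/5$ and a sufficiently large fixed $b$.

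The objectives in (1) for $\pi$ and $\tilde\pi$ differ by at most $C$. By (3), their vectors $m_B^*$ differ by at most $C$ in norm, uniformly in $B$. Taking $B=p$ gives $\|m(\pi)-m(\tilde\pi)\|\le C$. Since $\pi\le C\tilde\pi$ and $\mathrm{Var}_{\tilde\pi}\log\tilde\pi\le Cp$, the entropies of $\pi$ and $\tilde\pi$ differ by $O(\sqrt p)$. So do the sums of their marginal entropies, and hence their total correlations.

Replacing a distribution by the product of its pair marginals increases neither $\mathrm{KL}(\cdot\|\tilde\pi)$ nor $\mathrm{TC}$. By uniqueness and symmetry, the solution of (1) for $\tilde\pi$ with budget $\beta p$ is therefore $\mu_\beta^{\otimes p/2}$. Here $\mu_\beta$ solves (1) for $\mu$ with budget $2\beta$.

(a) Take $\mu=\mu_\circ$. By symmetry, both marginals of $\mu_\beta$ have the same mean $\varphi(\beta)$. The function $\varphi$ is continuous by (3) and Lemma A.3(e), and it equals $\bar\pi$ for $\beta\ge\beta_c$. At $\beta=0$ it solves the mean-field equation $\operatorname{logit}\varphi=-3\varphi$, so $\varphi(0)=0.293\ldots$.

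Suppose that $\varphi(\beta)=\bar\pi$ for some $\beta\in(0,\beta_c)$. Put $r=(\bar\pi,\bar\pi)$ and $w=\mu_\circ/q_r$. The set $\{\mathrm{KL}(\cdot\|q_r)\le2\beta\}$ contains $\mu_\beta$ and is contained in $\{\mathrm{TC}\le2\beta\}$. By Lemma A.3(a), $\mu_\beta\propto q_rw^\alpha$ for some $\alpha>0$. We have $\alpha<1$ because $\mu_\beta\ne\mu_\circ$. The condition that this distribution has mean $r$ reads
$$\bar\pi\,w(1,1)^\alpha+(1-2\bar\pi)\,w(1,0)^\alpha-(1-\bar\pi)\,w(0,0)^\alpha=0.$$
This equation also holds at $\alpha=0$ and at $\alpha=1$. The three weights are distinct (approximately $0.14$, $1.45$ and $0.76$). By Rolle's theorem, a nontrivial sum of three distinct exponentials has at most two real zeros, which is a contradiction.

By continuity, $\varphi<\bar\pi$ on $[0,\beta_c)$, and $\bar\pi-\varphi$ has a positive minimum on $[0,\beta_c-\delta]$. Theorem 1 now gives (a).

(b) Write $s_i=2x_i-1$ and take $\mu\propto\exp(0.43s_1+0.7s_2-0.75s_1s_2)$, which has the required form. The odds of $x_1=1$ are
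$$\frac{e^{0.86}\cosh(0.05)}{\cosh(1.45)}>1.05.$$
The mean-field expectation of $s_1$ is the fixed point of the contraction
$$z\mapsto\tanh\big(0.43-0.75\tanh(0.7-0.75z)\big).$$
This map is negative at $z=0$, so its fixed point is negative.

Under $\tilde\pi$, the first covariate of each pair therefore has inclusion probability above $1/2$ and variational probability below $1/2$, both by a fixed margin. By the comparison above, this remains true under $\pi$, with half the margin, for all but $O(1)$ pairs. For $p^{1/3}\log^2p\le u_t\le cp$, Corollary 2(a) and Markov's inequality show that at most $C(\sqrt c+1/\log p)\,p$ of these covariates have $f_j^{(t)}\ge1/2$. Choosing $c$ small proves (b). ∎
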